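\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pe}{\overline{P}_{\mathrm e}}
\newcommand{\ens}{\mathrm{ens}}
\newcommand{\conv}{\mathrm{conv}}

\title{Random Spherical Codes at High SNR: A Short Proof of the Error
Transition, Uniform in the Codebook Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Zlatanov's error transition for
independent uniform spherical codewords on the real additive white
Gaussian noise channel with maximum-likelihood decoding. For every
blocklength $n\ge2$, every codebook size, and every signal-to-noise
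ratio (SNR) $\gamma>0$, we show that the ensemble-average error
probability lies within $(n-1)\sqrt{2/\gamma}$ of its limiting curve.
The original theorem has an unspecified constant and requires a bounded
scaled codebook size and a sufficiently large SNR. Our proof averages
one elementary inequality between conditional error probabilities. It
uses no asymptotic expansion, noise-tail estimate, or Poisson
approximation theorem. At fixed blocklength, the three growing-codebook
regimes and the fixed-error data rate follow in a few lines each. We
also give compact proofs of Zlatanov's theorems on the equal-energy
converse and on the limiting gap between the two rate bounds.
\end{abstract}

\begin{IEEEkeywords}
AWGN channels, error transition, Fr\'echet distribution, nonasymptotic
bounds, random coding, spherical codes.
\end{IEEEkeywords}

\section{Introduction}

A random spherical codebook on the additive white Gaussian noise (AWGN)
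channel causes a decoding error when some competing codeword is closer
in angle to the received vector than the transmitted one. At fixed
blocklength $n\ge2$, raising the signal-to-noise ratio (SNR) $\gamma$
shrinks the cap in which such a competitor must lie, while raising the
codebook size $M$ supplies more competitors. Zlatanov \cite{Z} showed
that the outcome is decided by the scaled size
\begin{equation}
  \mu=\mu(M,\gamma)=\frac{M-1}{\gamma^{(n-1)/2}}.
  \label{eq:mu}
\end{equation}
The main theorem of that work, \cite[Theorem~1]{Z}, states that the
ensemble-average error probability $\Pe(M,n;\gamma)$ is within
$C_{n,K}/\sqrt\gamma$ of an explicit curve $F_n^{\ens}(\mu)$ whenever
$\mu\le K$ and $\gamma\ge\gamma_{n,K}$. The purpose of this paper is to
prove that theorem more simply.

The exact error formula for the ensemble, its expression through a
noncentral $t$ variable, and the circular-cone converse go back to
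Shannon \cite{Shannon}. M\"uller \cite{Muller} treats the formula as an
extreme-value problem and evaluates it numerically. The limiting curve
is the error probability of a Poisson codebook in $\R^{n-1}$, a model
studied by Anantharam and Baccelli \cite{AB} in connection with
Poltyrev's unconstrained channel \cite{Poltyrev}. Taricco
\cite{Taricco} compares the ensemble with the cone converse at fixed SNR
and growing blocklength. The only earlier proof of the high-SNR
transition known to us is the one in \cite{Z}. It expands an incomplete
beta function on an event of moderate noise, controls the complement by
Gaussian and gamma Chernoff bounds, obtains $L^1$ and $L^2$ convergence
of the scaled cap measure, and applies Le~Cam's inequality. Small and
large $\mu$ are then handled by a Bonferroni estimate and a further
truncation.

Our derivation measures each angle by its cotangent. In this coordinate
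the longitudinal noise acts as a shift. Moreover, on $(1,\infty)$ the
distribution function of a competitor lies between two unit shifts of a
Fr\'echet distribution function. Taking the best of $M-1$ competitors
rescales the Fr\'echet law but does not enlarge those shifts. Hence the
longitudinal noise, the curvature of the sphere, and the difference
between binomial and Poisson counts can be bounded together, by a shift
that does not depend on $M$. This observation is the new step. It gives
\begin{equation}
  \bigl|\Pe(M,n;\gamma)-F_n^{\ens}(\mu)\bigr|
  \le\frac{n-1}{\sqrt\gamma}\min\{\sqrt2,\,b_n\mu\}
  \label{eq:intro}
\end{equation}
for all $n\ge2$, $M\ge1$, and $\gamma>0$, where $b_n$ is an explicit
Gaussian moment. The first entry of the minimum proves
\cite[Theorem~1]{Z} with no restriction on $\mu$ or $\gamma$. The second
provides the relative accuracy needed when the error probability tends
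to zero.

Section~\ref{sec:model} sets up the model, and
Section~\ref{sec:transition} proves \eqref{eq:intro} and the three error
regimes. These two sections contain the entire proof of the main
theorem. Section~\ref{sec:rate} deduces the fixed-error data rate.
Sections~\ref{sec:converse} and~\ref{sec:gap}, with proofs in the
appendices, cover the remaining two theorems of \cite{Z}; there we stay
closer to the original arguments and indicate what we borrow.
Section~\ref{sec:conclusion} concludes. Theorems~1--4 are numbered as
their counterparts in \cite{Z}, and no result of \cite{Z} is assumed.

\section{Model and Exact Error Formula in Cotangent Coordinates}
\label{sec:model}

This section fixes the notation and rederives Shannon's formula in the
form that we need. Throughout, $n\ge2$, $M\ge1$, $\gamma>0$, and
\[
  d=n-1,\qquad a=d/2,\qquad m=M-1,\qquad s=\sqrt{n\gamma}.
\]

\subsection{Channel and ensemble}

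The codewords $\mathbf C_1,\ldots,\mathbf C_M$ are uniform on the unit
sphere of $\R^n$, the message $W$ is uniform on $\{1,\ldots,M\}$, and
the noise is $\mathbf Z\sim\mathcal N(\mathbf0,\mathbf I_n)$. All of
these are independent. The receiver observes
\[
  \mathbf Y=s\,\mathbf C_W+\mathbf Z.
\]
The maximum-likelihood decoder selects the codeword at the smallest
angle from $\mathbf Y$. Its error probability, averaged over the
codebook, message, and noise, is $\Pe(M,n;\gamma)$.

Let $Z_\parallel=\mathbf C_W^T\mathbf Z$ and
$Z_\perp=\|\mathbf Z-Z_\parallel\mathbf C_W\|$. These are independent,
with $Z_\parallel\sim\mathcal N(0,1)$ and $Z_\perp^2\sim\chi_d^2$. We
discard the null event $Z_\perp=0$. The cotangent of the angle between
$\mathbf Y$ and $\mathbf C_W$ is
\[
  X=\frac{s+Z_\parallel}{Z_\perp}.
\]

\subsection{Competitor distribution}

For $x\in\R$, define
\begin{equation}
  S(x)=d\kappa_n\int_x^\infty\frac{\dd u}{(1+u^2)^{n/2}},
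  \qquad
  \kappa_n=\frac{\Gamma(n/2)}{d\sqrt\pi\,\Gamma(d/2)},
  \label{eq:S}
\end{equation}
and put $\Lambda(x)=-\ln(1-S(x))$.

\begin{proposition}[Exact error formula \cite{Shannon}]
\label{prop:exact}
The function $S$ is the tail of a symmetric probability density, and
\[
  \Pe(M,n;\gamma)=\E\bigl[1-(1-S(X))^m\bigr]
  =\E\bigl[1-e^{-m\Lambda(X)}\bigr].
\]
\end{proposition}

\begin{proof}
Given $(W,\mathbf C_W,\mathbf Z)$, the angles between $\mathbf Y$ and
the $m$ competitors are independent, with density
$d\kappa_n\sin^{n-2}\phi$ on $(0,\pi)$. The substitution $u=\cot\phi$
shows that their cotangents have density $d\kappa_n(1+u^2)^{-n/2}$.
Apart from ties, which have probability zero, decoding succeeds exactly
when all $m$ cotangents are below $X$.
\end{proof}

\section{Uniform Error Transition}
\label{sec:transition}

We first bound $\Lambda$ by two shifts of a power function. We then
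compare the conditional error probability directly with its high-SNR
counterpart.

\begin{proposition}[Unit-shift bounds]
\label{prop:shift}
We have $\kappa_n\le1/2$. For every $x>1$, $S(x)\le x^{-d}$ and
\begin{equation}
  \frac{\kappa_n}{(x+1)^d}\le\Lambda(x)\le\frac{\kappa_n}{(x-1)^d}.
  \label{eq:shift}
\end{equation}
\end{proposition}

\begin{proof}
Inserting $u\le\sqrt{1+u^2}\le u+1$ in \eqref{eq:S} gives
$\kappa_n(x+1)^{-d}\le S(x)\le\kappa_nx^{-d}$ for $x>0$. Letting
$x\downarrow0$ in the lower bound gives $\kappa_n\le S(0)=1/2$, and so
$S(x)\le x^{-d}$. For $x>1$,
\[
  S(x)\le\Lambda(x)\le\frac{S(x)}{1-S(x)}
  \le\frac{\kappa_n}{x^d-1}\le\frac{\kappa_n}{(x-1)^d}.\qedhere
\]
\end{proof}

Let $T=Z_\perp^2/2\sim\operatorname{Gamma}(a,1)$ and
$D_n=(2/n)^a\kappa_n$. As in \cite{Z}, define
\[
  \Theta_n=D_nT^a=\kappa_n\Bigl(\frac{Z_\perp}{\sqrt n}\Bigr)^d,
  \qquad
  F_n^{\ens}(\mu)=\E\bigl[1-e^{-\mu\Theta_n}\bigr].
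\]
Also let $b_n=n^{-n/2}\,\E[(|Z_\parallel|+Z_\perp)^n]$, a finite
constant that depends only on $n$.

\begin{theorem}[Uniform error transition]
\label{thm:main}
For all $n\ge2$, $M\ge1$, and $\gamma>0$, with $\mu=\mu(M,\gamma)$,
\begin{equation}
  \bigl|\Pe(M,n;\gamma)-F_n^{\ens}(\mu)\bigr|
  \le\frac{n-1}{\sqrt\gamma}\min\{\sqrt2,\,b_n\mu\}.
  \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Both sides vanish if $m=0$, so let $m\ge1$. Put
\[
  X_0=\frac{s}{Z_\perp},\qquad
  \delta=\frac{|Z_\parallel|+Z_\perp}{s},\qquad
  h(v)=1-e^{-mv}.
\]
The random variables $p=h(\Lambda(X))$ and $p_0=h(\kappa_nX_0^{-d})$
have means $\Pe(M,n;\gamma)$ and $F_n^{\ens}(\mu)$, respectively. We
claim that
\begin{equation}
  |p-p_0|\le d\,\delta\max\{p,p_0\}.
  \label{eq:pointwise}
\end{equation}
This is trivial if $\delta\ge1$. If $\delta<1$, the identity
$X\pm1=(s+Z_\parallel\pm Z_\perp)/Z_\perp$ gives
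\begin{equation}
  0<(1-\delta)X_0\le X-1<X+1\le(1+\delta)X_0.
  \label{eq:window}
\end{equation}
By \eqref{eq:shift}, each of $\Lambda(X)$ and $\kappa_nX_0^{-d}$ is
therefore at least $c$ times the other, where
$c=(1-\delta)^d\le(1+\delta)^{-d}$. The same then holds for $p$ and
$p_0$, because $h$ is increasing and $h(cv)\ge ch(v)$ by concavity.
Since $1-c\le d\,\delta$, the claim follows.

Now $\max\{p,p_0\}\le1$ and
$\E[\delta^2]\le2\E\|\mathbf Z\|^2/s^2=2/\gamma$. Averaging
\eqref{eq:pointwise} gives $\E|p-p_0|\le d\sqrt{2/\gamma}$, which is the
first bound in \eqref{eq:main}.

For the second bound, use instead $\max\{p,p_0\}\le m\delta^d$. This is
again trivial if $\delta\ge1$. If $\delta<1$, then $X_0\ge1/\delta$, and
\eqref{eq:window} gives $X\ge1+(1-\delta)/\delta=1/\delta$. Hence
$p\le mS(X)\le m\delta^d$ and $p_0\le m\kappa_nX_0^{-d}\le m\delta^d$.
Averaging \eqref{eq:pointwise} now gives
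$\E|p-p_0|\le d\,m\,\E[\delta^n]=d\,b_n\mu/\sqrt\gamma$.
\end{proof}

Thus \cite[Theorem~1]{Z} holds with $C_{n,K}=\sqrt2\,(n-1)$ for every
$K$ and at every SNR. The blocklength may also grow: the left-hand side
of \eqref{eq:main} tends to zero uniformly in $M$ whenever
$n=o(\sqrt\gamma)$.

Since $\Theta_n$ is positive and has all moments, $F_n^{\ens}$ is smooth
on $[0,\infty)$, has derivative $\E[\Theta_ne^{-\mu\Theta_n}]>0$, and
increases from zero to one. At the origin,
\begin{equation}
  F_n^{\ens}(\mu)=A_n\mu+O_n(\mu^2),
  \qquad
  A_n=\E[\Theta_n]=D_n\frac{\Gamma(2a)}{\Gamma(a)}.
  \label{eq:origin}
\end{equation}

\begin{corollary}[The three error regimes]
\label{cor:regimes}
Fix $n\ge2$, let $M(\gamma)\ge2$, and put
$\mu_\gamma=\mu(M(\gamma),\gamma)$. As $\gamma\to\infty$,
\begin{align*}
  \mu_\gamma\to0
  &\quad\Longrightarrow\quad
  \Pe(M(\gamma),n;\gamma)\sim A_n\mu_\gamma\to0,\\
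  \mu_\gamma\to\mu\in(0,\infty)
  &\quad\Longrightarrow\quad
  \Pe(M(\gamma),n;\gamma)\to F_n^{\ens}(\mu)\in(0,1),\\
  \mu_\gamma\to\infty
  &\quad\Longrightarrow\quad
  \Pe(M(\gamma),n;\gamma)\to1.
\end{align*}
A limit in $(0,1)$ can occur only in the second case.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, the difference
$\Pe(M(\gamma),n;\gamma)-F_n^{\ens}(\mu_\gamma)$ is both $o(1)$ and
$o(\mu_\gamma)$. All assertions now follow from the properties of
$F_n^{\ens}$ just listed.
\end{proof}

\section{Data Rate at a Prescribed Error Probability}
\label{sec:rate}

Because Theorem~\ref{thm:main} holds for every $M$, it can be inverted
without first locating the threshold. For $0<\varepsilon<1$, let
\[
  M_{\varepsilon,\ens}=\max\{M:\Pe(M,n;\gamma)\le\varepsilon\},
  \qquad
  R_{\varepsilon,\ens}=\frac1n\log_2M_{\varepsilon,\ens}.
\]
The maximum exists since, by Proposition~\ref{prop:exact}, the error
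probability increases from zero to one with $M$. Let
$\mu_{n,\varepsilon}^{\ens}$ be the solution of
$F_n^{\ens}(\mu)=\varepsilon$.

\begin{theorem}[Fixed-error codebook size and rate]
\label{thm:rate}
Let $n\ge2$ and $0<\varepsilon<1$. If
$\eta=(n-1)\sqrt{2/\gamma}$ satisfies
$\eta<\min\{\varepsilon,1-\varepsilon\}$, then
\begin{equation}
  \mu_{n,\varepsilon-\eta}^{\ens}\,\gamma^a
  <M_{\varepsilon,\ens}
  \le1+\mu_{n,\varepsilon+\eta}^{\ens}\,\gamma^a.
  \label{eq:bracket}
\end{equation}
For fixed $n$ and $\varepsilon$, as $\gamma\to\infty$,
\begin{align}
  \frac{M_{\varepsilon,\ens}-1}{\gamma^a}
  &=\mu_{n,\varepsilon}^{\ens}+O_{n,\varepsilon}(\gamma^{-1/2}),
  \label{eq:size}\\
  R_{\varepsilon,\ens}
  &=\frac{n-1}{2n}\log_2\gamma
  +\frac1n\log_2\mu_{n,\varepsilon}^{\ens}
  +O_{n,\varepsilon}(\gamma^{-1/2}).
  \label{eq:rate}
\end{align}
\end{theorem}

\begin{proof}
At $M=M_{\varepsilon,\ens}$ we have
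$\Pe(M,n;\gamma)\le\varepsilon<\Pe(M+1,n;\gamma)$.
Theorem~\ref{thm:main} gives
$F_n^{\ens}((M-1)/\gamma^a)\le\varepsilon+\eta$ and
$F_n^{\ens}(M/\gamma^a)>\varepsilon-\eta$, which is \eqref{eq:bracket}.
The inverse of $F_n^{\ens}$ is differentiable at $\varepsilon$ and
$a\ge1/2$, so \eqref{eq:size} follows. Taking logarithms gives
\eqref{eq:rate}.
\end{proof}

\section{Comparison with the Equal-Energy Converse}
\label{sec:converse}

Shannon's circular-cone converse \cite{Shannon} states that every
deterministic codebook of $M$ unit vectors, used on the channel of
Section~\ref{sec:model}, has average error probability at least
\[
  B_n(M,\gamma)=\Prob\{S(X)>1/M\}.
\]
This is the probability that $\mathbf Y$ leaves the circular cone about
the transmitted codeword that holds a fraction $1/M$ of all directions.
Let $M_{\varepsilon,\conv}$ be the largest $M$ with
$B_n(M,\gamma)\le\varepsilon$, and put
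$R_{\varepsilon,\conv}=n^{-1}\log_2M_{\varepsilon,\conv}$. With
$t=t_{a,\varepsilon}$ defined by $\Prob\{T>t\}=\varepsilon$, set
\[
  F_n^{\conv}(\mu)=\Prob\{\mu\Theta_n>1\},
  \qquad
  \mu_{n,\varepsilon}^{\conv}=\frac1{D_nt^a},
\]
so that $F_n^{\conv}(\mu_{n,\varepsilon}^{\conv})=\varepsilon$.

\begin{theorem}[Converse comparison \cite{Z}]
\label{thm:converse}
Fix $n\ge2$ and $0<\varepsilon<1$. Then
$R_{\varepsilon,\ens}\le R_{\varepsilon,\conv}$ for every $\gamma>0$.
Moreover, $F_n^{\conv}(\mu)<F_n^{\ens}(\mu)$ for every $\mu>0$, and
hence $\mu_{n,\varepsilon}^{\ens}<\mu_{n,\varepsilon}^{\conv}$. As
$\gamma\to\infty$, $B_n(M(\gamma),\gamma)\to F_n^{\conv}(\mu)$ whenever
$\mu(M(\gamma),\gamma)\to\mu\in(0,\infty)$, and
\begin{equation}
  R_{\varepsilon,\conv}
  =\frac{n-1}{2n}\log_2\gamma
  +\frac1n\log_2\mu_{n,\varepsilon}^{\conv}
  +O_{n,\varepsilon}\bigl(\gamma^{-\min\{1,a\}}\bigr).
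  \label{eq:conv-rate}
\end{equation}
Consequently, both rates have prelog $(n-1)/(2n)$, and
$1-R_{\varepsilon,\ens}/R_{\varepsilon,\conv}
=O_{n,\varepsilon}(1/\ln\gamma)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:converse}.
\end{proof}

\section{Asymptotics of the Rate-Bound Gap}
\label{sec:gap}

Subtracting \eqref{eq:rate} from \eqref{eq:conv-rate} gives
$R_{\varepsilon,\conv}-R_{\varepsilon,\ens}
=G(n,\varepsilon)+O_{n,\varepsilon}(\gamma^{-1/2})$, where
\[
  G(n,\varepsilon)
  =\frac1n\log_2
  \frac{\mu_{n,\varepsilon}^{\conv}}{\mu_{n,\varepsilon}^{\ens}}>0.
\]
The next result concerns this constant, so the high-SNR limit is always
taken first. Let $z_\varepsilon$ be the upper $\varepsilon$-quantile of
$\mathcal N(0,1)$, let $\gamma_{\mathrm E}$ be the Euler--Mascheroni
constant, and put $I(x)=x-1-\ln x$.

\begin{theorem}[Gap asymptotics \cite{Z}]
\label{thm:gap}
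The gap has the following behavior.

\emph{1) Fixed $n\ge2$:} As $L=\ln(1/\varepsilon)\to\infty$,
\[
  G(n,\varepsilon)
  =\frac{L-a\ln L+\ln(\Gamma(2a)/\Gamma(a))}{n\ln2}
  +O_n\Bigl(\frac{\ln L}{L}\Bigr).
\]

\emph{2) Fixed $0<\varepsilon<1$:} As $n\to\infty$,
\[
  G(n,\varepsilon)
  =\frac{\gamma_{\mathrm E}}{n\ln2}
  +\frac{\pi^2\sqrt2\,z_\varepsilon}{12\,n^{3/2}\ln2}
  +O_\varepsilon(n^{-2}).
\]

\emph{3) Exponentially small error:} Suppose that $n\to\infty$ and
$n^{-1}\ln(1/\varepsilon_n)\to\rho\in(0,\infty)$. Let $q>1$ solve
$I(q)=2\rho$. If $q\le2$, that is, if $\rho\le(1-\ln2)/2$, then
$G(n,\varepsilon_n)\to0$. Otherwise,
\[
  G(n,\varepsilon_n)\to\frac{q-2-2\ln(q/2)}{2\ln2}>0.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:gap}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The error transition of random spherical codes follows from the
unit-shift bounds \eqref{eq:shift} and the concavity of $1-e^{-mv}$.
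The resulting inequality \eqref{eq:pointwise} remains true for large
noise, so the probability of large noise never has to be estimated. Its
factor $d\,\delta$ does not involve the codebook size, so one estimate
serves all three error regimes and the fixed-error inversion.

\appendices

\section{Proof of the Converse Comparison}
\label{app:converse}

Here we establish Theorem~\ref{thm:converse}. The use of a decreasing
density for the ordering, and the conditioning on $Z_\parallel$ for the
quantile, both come from \cite[Appendix~C]{Z}. We shorten these steps by
Jensen's inequality and by symmetrization.

\subsection{Ordering and limiting curve}

Some codebook of size $M_{\varepsilon,\ens}$ is at least as good as the
ensemble average. Shannon's converse applied to it gives
$M_{\varepsilon,\ens}\le M_{\varepsilon,\conv}$.

The density of $\Theta_n$ at $y>0$ is proportional to
$\exp\{-(y/D_n)^{1/a}\}$, so its tail $Q(y)=\Prob\{\Theta_n>y\}$ is
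strictly convex. Let $E$ be a unit exponential variable independent of
the noise. By Jensen's inequality,
\begin{equation}
  F_n^{\ens}(\mu)=\Prob\{\mu\Theta_n>E\}=\E[Q(E/\mu)]
  >Q(1/\mu)=F_n^{\conv}(\mu).
  \label{eq:jensen}
\end{equation}

Next, \eqref{eq:S} gives
\begin{equation}
  S(x)=\kappa_nx^{-d}\bigl(1+O_n(x^{-2})\bigr),\qquad x\to\infty.
  \label{eq:S-large}
\end{equation}
Use the same pair $(Z_\parallel,Z_\perp)$ for all $\gamma$. If
$\mu(M(\gamma),\gamma)\to\mu\in(0,\infty)$, then
$M(\gamma)S(X)\to\mu\Theta_n$ almost surely. Since $\Theta_n$ has no
atoms, $B_n(M(\gamma),\gamma)\to F_n^{\conv}(\mu)$.

\subsection{Rate expansion}

Let $H(w)=\Prob\{Z_\perp>w\}$ for $w\in\R$, and put $w_0=\sqrt{2t}$.
Then $H(w_0)=\varepsilon$ and $H'(w_0)<0$. For $w\in[w_0/2,2w_0]$ and
all real $v$,
\[
  |H(w+wv)+H(w-wv)-2H(w)|\le C_{n,\varepsilon}v^2,
\]
by Taylor's theorem when $|v|\le1/2$ and by $0\le H\le1$ otherwise.
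Because $Z_\parallel$ is symmetric, uniformly for these $w$,
\[
  \Prob\{X<s/w\}=\E[H(w+wZ_\parallel/s)]
  =H(w)+O_{n,\varepsilon}(\gamma^{-1}).
\]
The variable $X$ has a positive density on $\R$, so a unique $x_\gamma$
satisfies $\Prob\{X<x_\gamma\}=\varepsilon$. The last display and
$H'(w_0)<0$ give $s/x_\gamma=w_0+O_{n,\varepsilon}(\gamma^{-1})$. Since
$S$ is strictly decreasing, $B_n(M,\gamma)\le\varepsilon$ is equivalent
to $1/M\ge S(x_\gamma)$. By \eqref{eq:S-large},
\[
  M_{\varepsilon,\conv}=\lfloor1/S(x_\gamma)\rfloor
  =\mu_{n,\varepsilon}^{\conv}\gamma^a
  \bigl(1+O_{n,\varepsilon}(\gamma^{-1})\bigr)+O(1).
\]
Taking logarithms proves \eqref{eq:conv-rate}. The statements on the
prelog and the ratio follow by comparison with \eqref{eq:rate}.

\section{Proof of the Gap Asymptotics}
\label{app:gap}

Here we establish Theorem~\ref{thm:gap}. Write
\[
  g=nG(n,\varepsilon)\ln2,\qquad U=a\ln(T/t),\qquad V=-\ln E,
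\]
with $E$ as in \eqref{eq:jensen}. The Gumbel variable $V$ is independent
of $U$ and has mean $\gamma_{\mathrm E}$, variance $\pi^2/6$, and a
finite third absolute moment. Since
$\mu_{n,\varepsilon}^{\ens}\Theta_n=e^{U-g}$, the first equality in
\eqref{eq:jensen} gives
\begin{equation}
  \Prob\{U+V>g\}=\varepsilon=\Prob\{U>0\}.
  \label{eq:quantile}
\end{equation}
Thus $g$ is the shift of a quantile caused by adding $V$. The variable
$U$, the Gumbel moments, and the argument for part~1 appear in
\cite[Appendix~D]{Z}. In part~2 we use a global Taylor bound in place of
a central window, and in part~3 one tail estimate covers every $q$.

\subsection{Fixed blocklength}

By \eqref{eq:origin},
$\ln\mu_{n,\varepsilon}^{\ens}=-L-\ln A_n+O_n(\varepsilon)$. The gamma
tail relation $\varepsilon\sim t^{a-1}e^{-t}/\Gamma(a)$ gives
$t=L+O_n(\ln L)$, and hence
$\ln\mu_{n,\varepsilon}^{\conv}=-\ln D_n-a\ln L+O_n(L^{-1}\ln L)$.
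Subtracting and using $A_n/D_n=\Gamma(2a)/\Gamma(a)$ proves part~1.

\subsection{Fixed error probability}

The variable $2T$ is a sum of $d$ independent $\chi_1^2$ variables. By
the Berry--Esseen theorem \cite[Sec.~XVI.5]{Feller}, the distribution
function of $(T-a)/\sqrt a$ is uniformly within $O(a^{-1/2})$ of the
standard normal one. Hence $t=a+z_\varepsilon\sqrt a+O_\varepsilon(1)$.

With $u=(t/a)e^{y/a}$, the density of $U$ is $f(y)=c_ae^{-aI(u)}$ for a
normalizing constant $c_a$. Differentiation gives
\[
  f'=(1-u)f,\qquad f''=\bigl((1-u)^2-u/a\bigr)f.
\]
Put $v=\sqrt a\,|\sqrt u-1|$. The inequality $\ln\sqrt u\le\sqrt u-1$
gives $aI(u)\ge v^2$. For $a\ge1$ we have $\sqrt u\le1+v$, so both
$a(1-u)^2$ and $u$ are at most $(2+v)^4$. Therefore
$a|f''|\le c_a(2+v)^4e^{-v^2}$. Since $aI(t/a)=O_\varepsilon(1)$, we
also have $c_a=O_\varepsilon(f(0))$. Thus
\[
  \frac{f'(0)}{f(0)}
  =-\frac{z_\varepsilon}{\sqrt a}+O_\varepsilon(a^{-1}),
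  \qquad
  \frac{\sup_y|f''(y)|}{f(0)}=O_\varepsilon(a^{-1}).
\]

By \eqref{eq:quantile}, $g$ is the zero of the strictly increasing
function $\psi(y)=f(0)^{-1}\,\E\int_0^{y-V}f(x)\,\dd x$. Taylor's
theorem gives, uniformly for $|y-\gamma_{\mathrm E}|\le1$,
\[
  \psi(y)=y-\gamma_{\mathrm E}
  -\frac{z_\varepsilon}{2\sqrt a}
  \Bigl[(y-\gamma_{\mathrm E})^2+\frac{\pi^2}6\Bigr]
  +O_\varepsilon(a^{-1}).
\]
For large $a$, $\psi$ changes sign on this interval, so $g$ lies in it.
The expansion gives first
$g-\gamma_{\mathrm E}=O_\varepsilon(a^{-1/2})$ and then
\[
  g=\gamma_{\mathrm E}+\frac{\pi^2z_\varepsilon}{12\sqrt a}
  +O_\varepsilon(a^{-1}).
\]
Substituting $a=(n-1)/2$ proves part~2.

\subsection{Exponentially small error probability}

Let $\xi=(T/a)e^{V/a}$. For $x>1$, put $u=\min\{x,2\}$ and
$J(x)=I(u)+\ln(x/u)$. The function $J/2$ is Poltyrev's random-coding
exponent \cite{Poltyrev,AB}. For each fixed $x>1$, as $a\to\infty$,
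\begin{equation}
  \Prob\{T/a>x\}=e^{-aI(x)+o(a)},
  \qquad
  \Prob\{\xi>x\}=e^{-aJ(x)+o(a)}.
  \label{eq:tails}
\end{equation}
The first relation is Cram\'er's theorem for means of $\chi_1^2$
variables \cite[Sec.~2.2]{DZ}. For the second, note that
$\Prob\{V>y\}=1-\exp(-e^{-y})\ge e^{-y}/2$ for $y\ge0$. Hence
\[
  \Prob\{\xi>x\}\ge\Prob\{T/a>u\}\,\Prob\{V>a\ln(x/u)\}
  \ge e^{-aJ(x)+o(a)}.
\]
On the other hand, $\Prob\{V>y\}\le\min\{1,e^{-y}\}\le e^{-(u-1)y}$ for
every real $y$. Conditioning on $T$ and applying Stirling's formula give
\[
  \Prob\{\xi>x\}
  \le\E\Bigl[\Bigl(\frac{T}{ax}\Bigr)^{a(u-1)}\Bigr]
  =\frac{\Gamma(au)}{\Gamma(a)(ax)^{a(u-1)}}
  =e^{-a[I(u)+(u-1)\ln(x/u)]+o(a)}.
\]
The bracket equals $J(x)$, because $u=x$ or $u=2$. This proves
\eqref{eq:tails}.

By \eqref{eq:quantile}, the upper $\varepsilon_n$-quantiles of $T/a$ and
$\xi$ are $t/a$ and $(t/a)e^{g/a}$. Both $I$ and $J$ are continuous and
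strictly increasing from $(1,\infty)$ onto $(0,\infty)$, and
$a^{-1}\ln(1/\varepsilon_n)\to2\rho$. Applying \eqref{eq:tails} on
either side of the solutions of $I(q)=J(x_*)=2\rho$ shows that the two
quantiles converge to $q$ and $x_*$. Hence $g/a\to\ln(x_*/q)$. If
$q\le2$, then $x_*=q$. If $q>2$, then $x_*>2$ and
\[
  \ln(x_*/q)=I(q)-I(2)-\ln(q/2)=q-2-2\ln(q/2)=2I(q/2)>0.
\]
Since $a/n\to1/2$, part~3 follows.

\begin{thebibliography}{9}

\bibitem{Z}
N.~Zlatanov, ``Random spherical codes at high SNR: Error transitions,
fixed-error data rates, and converse gaps,'' arXiv:2607.14768, Jul.
2026.

\bibitem{Shannon}
C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian
channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, no.~3, pp. 611--656,
1959.

\bibitem{Muller}
R.~R. M\"uller, ``On approximation, bounding \& exact calculation of
average block error probability for random code ensembles,''
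arXiv:2003.06807, 2020.

\bibitem{AB}
V.~Anantharam and F.~Baccelli, ``Information-theoretic capacity and
error exponents of stationary point processes under random additive
displacements,'' arXiv:1012.4924, 2010.

\bibitem{Poltyrev}
G.~Poltyrev, ``On coding without restrictions for the AWGN channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~40, no.~2, pp. 409--417, 1994.

\bibitem{Taricco}
G.~Taricco, ``Narrowing the fourth-order gap for the Gaussian channel
under a maximal-power constraint,'' arXiv:2612.29212, Dec. 2026.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd~ed. New York: Wiley, 1971.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd~ed. New York: Springer, 1998.

\end{thebibliography}

\end{document}
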